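# PLIM: Perturbed-Leader Intersection Masking for Area-Optimal Control of Any Monotone Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trust mask marks the pixels of a reconstructed field that are safe to use. Conformal methods keep the risk of a mask below a target $\alpha$, but so does the empty mask. We determine how much area can be retained when the mask is learned. We propose *PLIM* (Perturbed-Leader Intersection Masking), which perturbs the cumulative scores of a class of masking rules and publishes the intersection of all masks within a random margin of the leader. For known inputs, PLIM is exactly minimax for the risk–area trade-off, and an adversary choosing arbitrary monotone risks is no stronger than one spoiling a single random pixel. On live streams with feedback delay $d$, PLIM keeps the running average risk at most $\alpha$ on every day. Its average area over $T$ days is within $O(\sqrt{vd\log K/(\alpha T)})$ of the best feasible pixelwise combination of $K$ arbitrary experts from a class of VC dimension $v$. This rate does not depend on the resolution and is optimal in $v,d,\alpha,T$. We also obtain area-optimal conformal risk control over any VC class for every bounded monotone loss. With unrestricted adversarial inputs, finite Littlestone dimension suffices for the worst-pixel risk but not for general monotone risks.

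## I. Introduction

Super-resolution models reconstruct fine-scale geophysical fields, and their users need to know which regions are reliable. Conformal mask calibration [2], based on conformal risk control [3], thresholds an uncertainty map so that the worst error inside the mask is small on average. CARM [1] adapts this threshold to a drifting stream by combining online controllers [4], [5] that run at different rates on delayed feedback.

CARM's theorem concerns risk alone. In one of its experiments, adaptation lowers the trusted area from 26% to 10%, and no available result says whether such a loss is necessary. Its authors identify better pixel rankings and explicit risk–area objectives as future work. Both lead to one question: can a procedure control risk while retaining as much area as the best rule in a rich class?

Existing efficiency guarantees cover narrower settings. For the miscoverage loss, Gao et al. [6] treat VC classes with independent data, and Srinivas [7] gives competitive ratios for intervals on arbitrary sequences. For general monotone losses, Yeh et al. [8] prove regret bounds for a single scalar decision with convex costs. In learning theory, VC dimension controls adversarial mistakes when abstention is measured under a known distribution [9], [10]. Improper learners also handle worst-case-over-a-set classification losses with independent data [11]–[13]. None of these results covers general monotone risks over a class of non-nested masks. The obstacle is that the resulting loss class can have unbounded complexity even when the mask class is very simple.

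We overcome this obstacle by intersecting the masks of nearly optimal rules. An intersection is at least as safe as each of its members, whatever the monotone risk, and a random margin makes its area exactly computable. This step (Lemma 1) is the new ingredient. We combine it with Cover's potential argument [14], random playouts [15], interleaving for delays [16], Poisson perturbations [17], and queue-based multipliers with window constraints [18].

Our contributions are the following.

1) We find the exact minimax regret of the risk–area trade-off over all monotone risks, for every class of rules with known inputs (Theorem 1).

2) We give exact risk control with minimax-optimal area, both for delayed streams and for independent data (Theorems 2–4).

3) We show that unrestricted adversarial inputs separate submodular risks from general monotone risks (Theorem 5).

## II. Problem Setup and Motivation

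On day $t=1,\dots,T$, the learner sees an input $X_t$. The input determines a finite set $\Omega_t$ of valid pixels and a probability measure $\mu_t$ on it, called *area*. The learner publishes a mask $M_t\subseteq\Omega_t$ and incurs risk $r_t(M_t)\in[0,1]$. We assume only that the risk is *monotone*:
$$
r_t(\emptyset)=0,\qquad M\subseteq M'\ \Rightarrow\ r_t(M)\le r_t(M').
$$
The worst-pixel risk $r_t(M)=\max_{p\in M}\tilde e_t(p)$ of [1], where $\tilde e_t\in[0,1]$ is the local distortion, is one example. Another is the indicator that the mask contains a large connected patch of errors. A *single-pixel risk* is either zero or of the form $\mathbf 1\{p\in M\}$.

The function $r_t$ becomes available on day $t+d$, where $1\le d\le T$. The stream may be random and may react to earlier masks, but $(X_t,r_t)$ is fixed before the learner draws its random numbers for day $t$.

Let $\Theta$ be a finite class of *rules*, where rule $\theta$ proposes a mask $h_t^\theta\subseteq\Omega_t$ on day $t$. None of our bounds depends on $|\Theta|$ or $|\Omega_t|$, and $c$ denotes universal constants. For a price $\rho\in(0,1]$, define
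$$
\ell_t(M)=r_t(M)-\rho\,\mu_t(M),\qquad
\mathrm{Reg}(\theta)=\sum_{t=1}^T\big[\ell_t(M_t)-\ell_t(h_t^\theta)\big].
$$
The *minimax regret* is the infimum over learners of the supremum over streams of $\mathbb E\max_\theta\mathrm{Reg}(\theta)$.

The natural approach is to select a rule each day, as expert algorithms do. This fails at high resolution. Arrange $N=2^{T+1}$ pixels of equal area on a ring, and let the rules be the half-rings $h^a=\{a,\dots,a+N/2-1\}$, a class of VC dimension two. Draw $a^*$ uniformly from $\{1,\dots,N/2\}$. Each day, let $m$ be the last point in the lower half of the values of $a^*$ that are still possible. Spoil whichever of $m$ and $m+N/2$ lies outside $h^{a^*}$. This reveals only whether $a^*\le m$.

Both pixels are equally likely to be spoiled, and every half-ring contains exactly one of them. A learner choosing among half-rings, $\emptyset$ and the full ring therefore has expected risk equal to its expected area. At risk $\alpha$ it retains area at most $\alpha$, whereas $h^{a^*}$ has risk zero and area $1/2$. A successful method must publish masks outside the class.

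## III. Our method

PLIM compares the stream with a fictitious one in which, with probability $\rho$, one random pixel is spoiled. For independent $\xi_t\sim\mathrm{Bernoulli}(\rho)$ and $p_t\sim\mu_t$, put
$$
Z_t(\theta)=\rho\,\mu_t(h_t^\theta)-\xi_t\mathbf 1\{p_t\in h_t^\theta\}.
$$
For integrable random functions on $\Theta$, write $U\preceq U'$ if $\mathbb E\max(L+U)\le\mathbb E\max(L+U')$ for every $L\in\mathbb R^\Theta$. A *playout* is a sequence of independent random functions $W_1,\dots,W_T$, with laws fixed in advance, such that $Z_t\preceq W_t$ for every input possible on day $t$. If the inputs are known in advance, as when reprocessing an archive, we can take $W_t=Z_t$.

Fix a handicap $b\in\mathbb R^\Theta$, and let $\equiv$ denote congruence modulo $d$. On day $t$, PLIM draws a fresh playout and a uniform $u_t\in(0,1)$. It computes
$$
A_t(\theta)=-b(\theta)-\sum_{s<t,\ s\equiv t}\ell_s(h_s^\theta)+\rho\,\mu_t(h_t^\theta)+\sum_{s>t,\ s\equiv t}W_s(\theta)
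$$
and publishes
$$
M_t=\bigcap\big\{h_t^\theta:\ A_t(\theta)\ge\max A_t-u_t\big\}.\tag{1}
$$
A pixel $p$ is trusted exactly when $\max_\theta[A_t(\theta)-\mathbf 1\{p\in h_t^\theta\}]<\max A_t-u_t$. Computing the mask thus takes $|\Omega_t|+1$ offline maximizations over $\Theta$.

**Theorem 1 (Exact minimax regret for monotone risks).**

*(a) For every playout and every stream of monotone risks,*
$$
\mathbb E\max_\theta\big[\mathrm{Reg}(\theta)-d\,b(\theta)\big]\le\sum_{i=1}^d\mathbb E\max_\theta\Big[\sum_{t\equiv i}W_t(\theta)-b(\theta)\Big].\tag{2}
$$

*(b) If all areas $\mu_t$ and masks $h_t^\theta$ are known in advance and $d=1$, the minimax regret over monotone risks equals*
$$
V_T=\mathbb E\max_\theta\sum_{t=1}^TZ_t(\theta).
$$
*PLIM attains this value, which is also the minimax regret over single-pixel risks. If the areas and masks are constant in time and $d$ divides $T$, the same holds with value $d\,V_{T/d}$.*

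*(c) If the sets $\{(t,p):p\in h_t^\theta\}$ have VC dimension at most $v\ge1$, then $V_T\le c\sqrt{\rho vT}$.*

On a live stream, future inputs are unknown. Suppose that $K\ge2$ experts propose arbitrary masks $E_{t,1},\dots,E_{t,K}$ as part of the input. They could be the multi-rate experts of [1], or thresholds of several uncertainty maps. Each pixel has a descriptor $\phi_t(p)$ in a finite set $\mathcal D$, and for a known distribution $\nu$ and constant $\kappa\ge1$,
$$
\mu_t\{p:\phi_t(p)=z\}\le\kappa\,\nu(z)\qquad\text{for all }z\in\mathcal D.\tag{3}
$$
This holds automatically with $\kappa=1$ if the descriptor is constant, or is the location on a grid with fixed areas.

A *patchwork* is a map $\theta:[T]\times\mathcal D\to[K]$ that specifies which expert to follow at each place and time:
$$
h_t^\theta=\{p:\ p\in E_{t,\theta(t,\phi_t(p))}\}.
$$
Let $\Theta=\bigcup_{v\ge1}\Theta_v$, where the graphs of the maps in $\Theta_v$ form a class of VC dimension at most $v$. Following one expert gives $v=1$, and following one expert in each of $m$ fixed regions gives $v=m$. Allowing $S$ switches in time multiplies $v$ by $O(S+1)$, as one sees by counting switch positions and applying Sauer's lemma.

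For the playout, draw a $\mathrm{Poisson}(2\rho\kappa)$ number of sites $z_{t,j}\sim\nu$, each with a standard Gaussian vector $g_{t,j}\in\mathbb R^K$. With $c_0$ a large universal constant and $w(\theta)=\min\{v:\theta\in\Theta_v\}\log K$, set
$$
W_t(\theta)=2\sum_jg_{t,j}\big(\theta(t,z_{t,j})\big),\qquad
b(\theta)=c_0\Big(\sqrt{\rho\kappa\,w(\theta)T/d}+w(\theta)\Big).\tag{4}
$$

To enforce a target $\alpha\in(0,1)$, take $\rho=\alpha/6$ and a reserve $C\ge4d$. The controller alternates *rests* and *runs*, starting with a rest.

- A rest publishes $\emptyset$ for $\lceil(C+d)/\alpha\rceil$ days, with multiplier $\lambda=0$.
- In a run, let $x_i$ be the risk incurred on its $i$th day. Put $Q_i=\max\{0,Q_{i-1}+x_i-\alpha\}$, with $Q_i=0$ for $i\le0$.
- If $Q_{i-d}>C$, the run ends and day $i$ begins the next rest. Otherwise the multiplier is $\lambda=Q_{i-d}/C$ and the mask (1) is published.

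Procedure (1) operates on all days, with $\lambda_tr_t$ in place of $r_t$.

Competing with every rule that is feasible only on average over the whole horizon is impossible in general [8], [19]. We therefore measure how far a comparator can overspend. For a distribution $q$ on rules, let $r_t(q)$ and $\mu_t(q)$ be the $q$-averages of $r_t(h_t^\theta)$ and $\mu_t(h_t^\theta)$. Let $\mathcal F_s$ contain all inputs, risks and masks through day $s$. We say that $q$ has *overshoot at most* $B\ge0$ if, almost surely,
$$
\sum_{t\in I}(\bar r_t-\alpha)\le B\quad\text{for every interval }I,
$$
either with $\bar r_t=r_t(q)$ throughout or with $\bar r_t=\mathbb E[r_t(q)\mid\mathcal F_{t-d}]$ throughout.

On i.i.d. data, every $q$ with mean risk at most $\alpha$ has $B=0$. A seasonal risk profile with period $P$ and mean at most $\alpha$ has $B\le\alpha P$. A comparator that exceeds $\alpha$ on at most $B$ days, as in [8], also qualifies.

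**Theorem 2 (Exact risk control with optimal area).** *Run the controller with (4).*

*(a) On every stream, and for every outcome of the random draws,*
$$
\frac1t\sum_{s\le t}r_s(M_s)\le\alpha\quad\text{for all }t,\qquad
\sum_{s\in I}r_s(M_s)\le\alpha|I|+C+d\quad\text{for all intervals }I.
$$

*(b) Under (3), simultaneously for all $v$, all $B$ and all distributions $q$ on $\Theta_v$ with overshoot at most $B$,*
$$
\frac1T\,\mathbb E\sum_{t=1}^T\big[\mu_t(q)-\mu_t(M_t)\big]\le c\left(\sqrt{\frac{\kappa vd\log K}{\alpha T}}+\frac C{\alpha T}+\frac{B+d}C\right).
$$
*For $C=\max\{4d,\sqrt{\alpha(B+d)T}\}$, the area shortfall is at most $c\sqrt{(\kappa vd\log K+B)/(\alpha T)}$.*

The algorithm does not need to know $v$, so it adapts to an unknown number of regime changes. In the ring example, it retains area $1/2-O(\sqrt{d/(\alpha T)})$. All proofs are in the appendices.

## IV. Consequences and Limits

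In this section a rule is a map $x\mapsto h^\theta(x)$ from inputs to masks. The *pixel class* consists of the sets $\{(x,p):p\in h^\theta(x)\}$.

### A. Main Results

**Conformal risk control can be area-optimal for every monotone loss.** The next result allows, for example, thresholded neural-network scores of pixel features. It needs no knowledge of the input distribution. Taking complements gives the corresponding statement for prediction sets of small volume.

**Theorem 3 (Independent data).** *Let $(X_i,r_i)_{i\le n+1}$ be i.i.d., and let the pixel class have VC dimension at most $v\ge1$. There is a randomized mask $M$, computed from the first $n$ examples and $X_{n+1}$, such that $\mathbb E\,r_{n+1}(M)\le\alpha$ and*
$$
\mathbb E\,\mu_{n+1}(M)\ge\mathbb E\,\mu_{n+1}(q)-c\sqrt{\frac v{\alpha n}}
$$
*for every $q$ with $\mathbb E\,r_{n+1}(q)\le\alpha$. The risk guarantee needs only exchangeability.*

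**The rates cannot be improved.** The lower bound already holds for single-pixel risks, with $K=2$ (the experts $\Omega$ and $\emptyset$), $\kappa=1$ and $B=0$.

**Theorem 4 (Lower bound).** *Let $\alpha\le1/4$ and $v\ge1$. There is a class of fixed masks of VC dimension $v$ with the following property. If a learner has expected average risk at most $\alpha$ on every stream, then on some stream its expected average area falls short of that of a rule with zero overshoot by at least*
$$
\frac1{12}\min\Big\{1,\sqrt{\frac{vd}{8\alpha T}}\Big\}.
$$
*The same bound, with $d=1$ and $T=n$, holds in the setting of Theorem 3.*

### B. Unrestricted Inputs

**Adversarial inputs separate the risks.** Suppose now that $d=1$, the rules are arbitrary, and the adversary chooses inputs freely from a finite set. A risk is *submodular* if the increase caused by adding a pixel can only shrink as the mask grows. The worst-pixel risk has this property. Recall that the Littlestone dimension of a class is its optimal mistake bound in realizable online classification.

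**Theorem 5 (Adversarial inputs).**

*(a) The minimax regret over monotone submodular risks equals $\sup\mathbb E\max_\theta\sum_tZ_t(\theta)$, where the supremum is over ways of choosing each $X_t$ from $(\xi_s,p_s)_{s<t}$. It is at most $c\sqrt{DT}$, where $D$ is the Littlestone dimension of the pixel class.*

*(b) For every $T$, there are a class with $D\le2$ and a random stream of monotone risks on which some rule has risk zero and area at least $15/16$ every day. Yet every learner with expected average risk at most $\alpha$ has expected average area at most $(1+\alpha)/2$.*

Thus the equivalence in Theorem 1(b) needs some restriction on the inputs.

## V. Conclusion

For known inputs, the cost of learning large masks under arbitrary monotone risks is exactly the cost of learning them from random spoiled pixels. Intersecting perturbed leaders attains this cost and yields risk control with optimal area at any resolution. The masks are randomized, the area guarantees hold in expectation, the horizon is known, and the offline maximization may be expensive. We have not shown that the dependence on $\kappa$, $K$ and $B$ is optimal. It also remains open which classes are learnable under general monotone risks with unrestricted inputs.

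## Appendix A. Proof of Theorem 1

For the masks $h^\theta$ of the current day, write $I_p(\theta)=\mathbf 1\{p\in h^\theta\}$.

**Lemma 1 (Intersection lemma).** *Let $A\in\mathbb R^\Theta$, let $u$ be uniform on $(0,1)$, and let $M=\bigcap\{h^\theta:A(\theta)\ge\max A-u\}$. For every pixel $p$ and every monotone risk $r$,*
$$
\mathbb P(p\in M)=\max A-\max(A-I_p),\qquad
\mathbb E\,r(M)\le\max A-\max_\theta\big[A(\theta)-r(h^\theta)\big].
$$

*Proof.* Put $\Delta=\max A-A$, so that $\min\Delta=0$. Pixel $p$ lies in $M$ exactly when $u<\Delta(\theta)$ for every $\theta$ with $p\notin h^\theta$. Hence
$$
\mathbb P(p\in M)=\min\Big\{1,\min_{\theta:\,p\notin h^\theta}\Delta(\theta)\Big\}=\min(\Delta+I_p),
$$
which is the first claim.

For the second, fix $\theta$. If $u\ge\Delta(\theta)$, then $M\subseteq h^\theta$ and $r(M)\le r(h^\theta)$. The opposite event has probability at most $\Delta(\theta)$, and $r\le1$. Thus $\mathbb E\,r(M)\le\Delta(\theta)+r(h^\theta)$. Minimize over $\theta$. ∎

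We also use a standard chaining estimate.

**Lemma 2.** *Let $m,k,v\ge1$. Suppose $\mathcal H\subseteq\{0,1\}^{mk}$ has VC dimension at most $v$, and each member has at most $m$ ones. For a standard Gaussian or Rademacher vector $g$,*
$$
\mathbb E\max_{f\in\mathcal H}\langle g,f\rangle\le c\sqrt{mv\log(2k)}.
$$

*Proof.* By [20], $\mathcal H$ has a cover of size at most $e(v+1)(2e/\varepsilon)^v$ at normalized Hamming distance $\varepsilon\le1$. Euclidean distance $x\sqrt m$ corresponds to $\varepsilon=x^2/k$, and the diameter is at most $\sqrt{2m}$. Dudley's entropy integral [21] therefore bounds the expectation by $c\sqrt{mv}\int_0^{\sqrt2}\sqrt{\log(ck/x^2)}\,dx$. ∎

*Step 1 (one day).* Fix a residue class modulo $d$ and renumber its days $1,\dots,n$. The feedback from each of these days is available by the next one. Define
$$
L_j(\theta)=-b(\theta)-\sum_{s\le j}\ell_s(h_s^\theta),\qquad
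\Phi_j(L)=\mathbb E\max\Big(L+\sum_{s>j}W_s\Big).
$$
Condition on everything before the draws of day $j$, including $X_j$ and $r_j$. Put $G(\theta)=L_{j-1}(\theta)+\rho\mu_j(h_j^\theta)$. Averaging Lemma 1 over the playout gives
$$
\mathbb E\,r_j(M_j)\le\Phi_j(G)-\Phi_j(L_j)
$$
and
$$
\rho\,\mathbb E\,\mu_j(M_j)=\rho\sum_p\mu_j(p)\big[\Phi_j(G)-\Phi_j(G-I_p)\big]=\Phi_j(G)-\mathbb E\,\Phi_j(L_{j-1}+Z_j).
$$
Since $Z_j\preceq W_j$, the last expectation is at most $\Phi_{j-1}(L_{j-1})$. Subtracting,
$$
\mathbb E\,\ell_j(M_j)\le\Phi_{j-1}(L_{j-1})-\Phi_j(L_j).\tag{5}
$$

*Step 2 (telescoping).* Summing (5) gives $\mathbb E[\sum_j\ell_j(M_j)+\max L_n]\le\Phi_0(-b)$. Add these bounds over the residue classes. The maximum of a sum is at most the sum of the maxima, so (2) follows.

*Step 3 (matching lower bound).* Taking $W_t=Z_t$ and $b=0$ gives the upper bounds in (b). Conversely, let $r_t(M)=\xi_t\mathbf 1\{p_t\in M\}$. Every learner then has $\mathbb E\,\ell_t(M_t)=0$, while $-\ell_t(h_t^\theta)=Z_t(\theta)$. Its expected regret is exactly $V_T$.

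For delay $d$, repeat each draw over a block of $d$ consecutive days. Each mask is still independent of the draw of its own block, and the expected regret is $dV_{T/d}$.

*Step 4 (VC bound).* Symmetrization with independent signs $\varepsilon_t$ gives
$$
V_T\le2\,\mathbb E\max_\theta\sum_t\varepsilon_t\xi_t\mathbf 1\{p_t\in h_t^\theta\}.
$$
Condition on all $(\xi_t,p_t)$ and apply Lemma 2 with $k=1$ and $m=\sum_t\xi_t$. Since $\mathbb E\sqrt m\le\sqrt{\rho T}$, part (c) follows. ∎

## Appendix B. Proof of Theorem 2

*Step 1 (the playout is valid).* Fix the input of day $t$. Put $Y(\theta)=\xi_t\mathbf 1\{p_t\in h_t^\theta\}$ and $z=\phi_t(p_t)$. Let $Y'$ be an independent copy of $Y$, $\varepsilon$ a random sign, $\gamma$ a standard Gaussian, and $g$ a standard Gaussian vector in $\mathbb R^K$, all independent. Then
$$
Z_t=\mathbb EY-Y\preceq\varepsilon(Y'-Y)\preceq2\varepsilon Y\preceq\sqrt{2\pi}\,\gamma Y\preceq2\xi_t\,g(\theta(t,z)).
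$$
The first three comparisons follow from convexity of the maximum, the symmetry of $Y'-Y$, and $\mathbb E|\gamma|=\sqrt{2/\pi}$.

For the last, condition on $(\xi_t,p_t)$. The Sudakov–Fernique inequality [22] says that, of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum. If $\theta(t,z)=\theta'(t,z)$, both increment variances vanish. Otherwise the left one is at most $2\pi\xi_t$ and the right one equals $8\xi_t$.

Finally, the single site $z$, present with probability $\rho$, can be obtained from the Poisson sites in (4) by deletion. By (3), we can thin them to a $\mathrm{Poisson}(2\rho)$ number of sites distributed as $z$. At least one survives with probability $1-e^{-2\rho}\ge\rho$, as $\rho\le1/2$. Keep only the first, with probability $\rho/(1-e^{-2\rho})$. The deleted sites carry independent centered Gaussians, so Jensen's inequality gives $Z_t\preceq W_t$.

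*Step 2 (the handicap pays for the playout).* Fix a residue class. Its number of sites $m$ is Poisson with mean $\Lambda\le4\rho\kappa T/d$. Condition on the sites, and let $G_v$ be the maximum of $\sum_tW_t$ over $\Theta_v$, with the sum taken over this class.

Lemma 2 gives $\mathbb EG_v\le c\sqrt{mv\log K}$. Also, $G_v$ is a $2\sqrt m$-Lipschitz function of the Gaussians. By Gaussian concentration [21], for $x\ge0$,
$$
\mathbb P\big(G_v>\mathbb EG_v+2\sqrt m\,(2\sqrt v+x)\big)\le e^{-2v}e^{-x^2/2}.
$$
Sum over $v$ and integrate over $x$. For a large enough constant $c_1$, this yields
$$
\mathbb E\max_v\big[G_v-c_1\sqrt{mv\log K}\big]\le0.
$$
For $w>0$ we have $\sqrt{mw}\le\sqrt{2\Lambda w}+w+(m-2\Lambda)_+$. Moreover, $(m-2\Lambda)_+\le(m-\Lambda)^2/(4\Lambda)$, which has mean $1/4$. For large $c_0$, the right side of (2) is therefore nonpositive. Hence, for $\theta\in\Theta_v$,
$$
\mathbb E\,\mathrm{Reg}(\theta)\le R:=c_0\big(\sqrt{\rho\kappa vdT\log K}+vd\log K\big).\tag{6}
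$$

*Step 3 (risk control).* On day $i$ of a run, $Q_i\le Q_{i-d}+d\le C+d$. The sum of $x_j-\alpha$ over any stretch of the run ending at $i$ is at most $Q_i$. A full rest contributes at most $-(C+d)$ to the cumulative excess risk.

In an initial interval, each run is preceded by its own full rest. In any other interval, the same is true of all runs except possibly the first. This proves (a).

*Step 4 (runs pay for rests).* Consider a run of $n$ days. We have
$$
Q_i^2\le(Q_{i-1}+x_i-\alpha)^2,\qquad|Q_{i-1}-Q_{i-d}|\le d-1,\qquad(x_i-\alpha)^2\le|x_i-\alpha|\le x_i+\alpha.
$$
Expanding the first inequality and summing gives
$$
\sum_{i\le n}Q_{i-d}(x_i-\alpha)\ge\frac{Q_n^2}2-d\sum_{i\le n}(x_i+\alpha).
$$
If the controller ends the run, then $Q_n\ge C-d\ge3C/4$. Let $J$ be the number of such runs. The total risk is at most $\alpha T$ by (a), so
$$
\sum_t\lambda_t\big(r_t(M_t)-\alpha\big)\ge\frac{9CJ}{32}-\frac{2d\alpha T}C.\tag{7}
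$$
There are at most $J+1$ rests, and $\rho\lceil(C+d)/\alpha\rceil\le(C+2d)/6\le C/4$. The number $n_0$ of rest days thus satisfies $\rho n_0\le(J+1)C/4$.

Apply (6) to the monotone risks $\lambda_tr_t$ and average over $q$. Resting forfeits at most one unit of area per day, so
$$
\rho\,\mathbb E\sum_t\big[\mu_t(q)-\mu_t(M_t)\big]\le R+\rho\,\mathbb En_0+\mathbb E\sum_t\lambda_t\big[r_t(q)-r_t(M_t)\big].
$$
Using (7) and $9/32>1/4$, we obtain
$$
\rho\,\mathbb E\sum_t\big[\mu_t(q)-\mu_t(M_t)\big]\le R+\frac C4+\frac{2d\alpha T}C+\mathbb E\sum_t\lambda_t\big(r_t(q)-\alpha\big).\tag{8}
$$
Steps 3 and 4 apply to any playout for which the expected regret is at most $R$.

*Step 5 (overshoot).* The multiplier $\lambda_t$ is $\mathcal F_{t-d}$-measurable, so we may replace $r_t(q)$ by $\bar r_t$ in (8). For $y\in(0,1)$, let $k(y)$ be the number of maximal intervals in $\{t:\lambda_t>y\}$. Then
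$$
\sum_t\lambda_t(\bar r_t-\alpha)=\int_0^1\sum_{t:\lambda_t>y}(\bar r_t-\alpha)\,dy\le B\int_0^1k(y)\,dy.
$$
The last integral is the total upward variation of $\lambda$. This is at most $\sum_tr_t(M_t)/C\le\alpha T/C$.

Divide (8) by $\rho T=\alpha T/6$. If $vd\log K\le\alpha T$, the second term of $R$ is at most a constant times the first. Otherwise (b) is trivial. ∎

## Appendix C. Proof of Theorem 3

*Step 1 (reduction).* Put $T=n+1$ and $d=1$. Insert the test example at a uniformly random position $\tau$ among the others. All inputs are known, so we can run the controller with $W_t=Z_t$, $b=0$ and $C=\max\{4,\sqrt{\alpha T}\}$. Output $M=M_\tau$, which does not use the test risk.

By exchangeability, the reordered sample has the original law and is independent of $\tau$. The expected risk and area of $M$ therefore equal the expected averages over a full pass. Step 3 of Appendix B gives the risk guarantee. By Theorem 1, applied conditionally on the inputs, (8) holds with $R=c\sqrt{\rho vT}$.

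*Step 2 (the comparator).* The law of a summed playout depends on later inputs only through their multiset. Hence $\lambda_t$ can be generated from independent random numbers and the $\sigma$-field $\mathcal G_t$ that contains the examples before day $t$ and the multiset $\{X_s:s\ge t\}$.

Let $\psi(x)=\mathbb E[r_1(q)\mid X_1=x]\in[0,1]$. Then $\mathbb E[r_t(q)\mid\mathcal G_t]$ is the average of $\psi(X_s)$ over $s\ge t$. This average has mean at most $\alpha$ and variance at most $\alpha/(T-t+1)$. The last term of (8) is thus at most
$$
\sum_t\sqrt{\frac{\alpha}{T-t+1}}\le2\sqrt{\alpha T}.
$$
Dividing (8) by $\rho T$ proves the claim when $\alpha T\ge1$. Otherwise the claim is trivial. ∎

## Appendix D. Proof of Theorem 4

*Step 1 (construction).* Take $2v$ pixels $(j,\pm1)$ of equal area, and the masks $h^\sigma=\{(j,\sigma_j):j\le v\}$ for $\sigma\in\{\pm1\}^v$. Put
$$
\varepsilon=\min\Big\{\frac12,\sqrt{\frac{vd}{32\alpha T}}\Big\},\qquad\beta=\frac{\alpha}{(1-\varepsilon)v}.
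$$
Independently for each block of $d$ days, spoil at most one pixel throughout the block. Under the law $P_\sigma$, pixel $(j,\sigma_j)$ is chosen with probability $\beta(1-\varepsilon)$, and pixel $(j,-\sigma_j)$ with probability $\beta(1+\varepsilon)$. The total probability is $2\beta v\le1$. Rule $h^\sigma$ has area $1/2$ and expected risk $\alpha$ given $\mathcal F_{t-d}$, so its overshoot is zero.

*Step 2 (risk constraint).* Let $a_\pm$ be the average of $P_\sigma((j,\pm\sigma_j)\in M_t)$ over $\sigma$, $j$ and $t$. Each mask is independent of the draw of its own block. The risk constraint therefore gives
$$
a_++\frac{1+\varepsilon}{1-\varepsilon}\,a_-\le1.
$$
The average area shortfall $s=(1-a_+-a_-)/2$ thus satisfies $s\ge\varepsilon a_-$.

*Step 3 (information).* Flipping one coordinate of $\sigma$ changes the law of a block by Kullback–Leibler divergence
$$
2\beta\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{16\alpha\varepsilon^2}v.
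$$
A mask depends on at most $T/d$ blocks, so the total divergence is at most $1/2$. Pinsker's inequality gives $a_+-a_-\le1/2$. Consequently,
$$
\tfrac12\le1-a_++a_-=2s+2a_-\le3s/\varepsilon,
$$
and $s\ge\varepsilon/6$. Some $\sigma$ attains at least this shortfall. The same argument applies to one mask computed from $n$ independent days. ∎

## Appendix E. Proof of Theorem 5

*Step 1 (submodular risks).* Define $\Phi_T(L)=\max L$ and $\Phi_{t-1}(L)=\max_x\mathbb E\,\Phi_t(L+Z_t)$, where $Z_t$ is formed from input $x$. By dynamic programming, $\Phi_0(0)$ is the supremum in (a). Each $\Phi_t$ is convex and nondecreasing, and it commutes with adding constants.

Define $L_t$ and $G$ as in Appendix A, with $b=0$. Put $f(p)=\Phi_t(G)-\Phi_t(G-I_p)\in[0,1]$, and publish $M_t=\{p:f(p)>u_t\}$.

We use the greedy linearization of a submodular function, as in [23]. Order the pixels by decreasing $f$, and let $\omega(p)\ge0$ be the increase in $r_t$ when $p$ is added to its predecessors. Then $\sum_p\omega(p)\le1$ and $\mathbb E\,r_t(M_t)=\sum_p\omega(p)f(p)$. Submodularity gives $\sum_{p\in h}\omega(p)\le r_t(h)$ for every mask $h$. By monotonicity and convexity of $\Phi_t$,
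$$
\Phi_t(L_t)\le\Phi_t\Big(G-\sum_p\omega(p)I_p\Big)\le\Phi_t(G)-\mathbb E\,r_t(M_t).
$$
The area identity of Appendix A holds by the definition of $f$. Hence (5) holds, and the regret is at most $\Phi_0(0)$. Optimal inputs with random spoiled pixels give the matching lower bound, as in Step 3 of Appendix A.

Finally, $\Phi_0(0)$ is an expected uniform martingale deviation of the functions $(x,p,\xi)\mapsto\xi\mathbf 1\{p\in h^\theta(x)\}$, which have Littlestone dimension $D$. Such a deviation is at most twice the sequential Rademacher complexity [24], and that complexity is at most $c\sqrt{DT}$ [25].

*Step 2 (a Kakeya-type class).* Let $n_t=16^{2^{T-t}}$, so that $n_{t+1}^2=n_t$. Take $|\Theta|=n_1^2$, and call $\Theta$ the cell of level one. For $t\le T$, identify the $n_t^2$ rules in each cell of level $t$ with the nonvertical lines of the plane $\mathbb F_{n_t}^2$. Its $n_t$ parallel classes become the cells of level $t+1$.

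Each cell of level $t\le T$ has its own input, with pixel set $\mathbb F_{n_t}^2$ and uniform area. On this input, a rule in the cell rejects exactly its line, and all other rules reject nothing.

Two distinct rules have disjoint lines in every cell containing both, except possibly the last such cell, where their lines meet once. So they jointly reject at most one input–pixel pair. Consider the classifier that predicts "trusted" on every new pair until it has seen two rejected pairs. Those two pairs identify the rule, so it makes at most two mistakes. Hence $D\le2$.

*Step 3 (the stream).* Draw $\theta^*$ uniformly, and let $S_t$ be its cell of level $t$. On day $t$, present the input of $S_t$. Let $r_t(M)=0$ if $M$ is disjoint from some line of $S_{t+1}$, and let $r_t(M)=1$ otherwise. This risk is monotone. Rule $\theta^*$ has risk zero and area $1-1/n_t\ge15/16$.

Given the learner's information, the direction of $S_{t+1}$ is uniform among $n_t$ choices. Suppose the complement of $M_t$ contains lines in exactly $k$ of these directions. Nonparallel lines meet once, so the complement has at least $kn_t-\binom k2\ge kn_t/2$ pixels. The conditional risk is therefore
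$$
1-\frac k{n_t}\ge2\mu_t(M_t)-1.
$$
Taking expectations and averaging over $t$ proves (b). ∎
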